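# On the logics of saturated conditional independence between the semigraphoid and the graphoid axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implication between saturated conditional independence (CI) statements is axiomatized by the semigraphoid axioms for arbitrary discrete distributions, and by the graphoid axioms for positive ones. Both problems are solvable in polynomial time. We ask what lies in between. By a *logic* we mean the set of implications between saturated statements that are derivable once some rule schemata, closed under conditioning, are added to the semigraphoid axioms. We exhibit continuum many logics between the two classical ones. Each comes from a system that is sound and complete, over a class of discrete distributions, for deriving arbitrary CI statements from saturated ones. One of them, given by a single rule with six antecedents, is PSPACE-complete. This is the worst case among finite systems in which every consequence of saturated statements has a derivable saturation, and we characterize those systems. Finally, for every $d$, we finitely axiomatize implication between saturated statements for Gaussian distributions whose covariance matrix has corank at most $d$. The case $d=1$ is the largest logic that lacks the intersection rule.

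*Keywords:* saturated conditional independence statement, semigraphoid axioms, intersection rule, completeness, PSPACE-completeness, singular Gaussian distribution

## 1. Introduction

A conditional independence (CI) statement $I(A,B|C)$ is *saturated* if it mentions every variable. Such statements describe Markov networks in statistics [1]. They also appear as multivalued dependencies in databases and as disjunctive association rules in data mining [2].

Two theories of saturated statements are classical. For arbitrary discrete distributions, the semigraphoid axioms are complete [3, 4]. For positive distributions, one adds the intersection rule and obtains the graphoid axioms [3]. In both cases, implication is decidable in polynomial time. Much is known about conditions that guarantee intersection; see the survey of Boege [5].

Gyssens, Niepert, and Van Gucht [2] extended the first theory to arbitrary consequents. Their tool is a normal form: whatever is derivable from saturated statements has a saturation that is derivable using saturated statements only. They concluded that, under any semantics, the semigraphoid System $\mathcal G$ is complete for saturated antecedents exactly when the stronger System $\mathcal A$ of [6] is.

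This does not say what happens under a semantics for which both systems are incomplete. Must intersection then hold? If not, which other theories occur, and do the normal form and the efficient algorithms survive in them? We are not aware of earlier work on these questions.

We first characterize the extensions of System $\mathcal G$ that keep the normal form (Proposition 2). For finite extensions of this kind, derivability from saturated statements is in PSPACE (Proposition 3). We then give continuum many such extensions, all weaker than the graphoid axioms and pairwise different on saturated statements (Theorem 1). All but two of the finite systems in this family have a PSPACE-complete derivability problem (Theorem 2). Next, we axiomatize implication between saturated statements for Gaussian distributions with at most $d$ independent linear constraints (Theorem 3). There, the normal form fails for every $d\ge1$. The case $d=1$ gives the largest theory without intersection, whereas no theory is minimal above that of System $\mathcal G$ (Theorem 4).

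The closest work that we know lies in another field. If a saturated statement is read as assigning 0, 1, or "undefined" to each variable, a rule becomes a partial three-valued function, and intersection corresponds to parallel-or. The degrees of parallelism of such functions have been studied using hypergraphs and logical relations. They contain infinite chains and antichains [7, 8], and a related morphism problem is NP-complete [9]. Our rules $\gamma_k$ resemble the Gustave functions in [8]. We use no results from that literature. Obtaining a continuum from an independent family is Jankov's method for superintuitionistic logics [10]. Our family uses complete graphs minus a perfect matching, a known antichain under surjective homomorphisms [11]. The hardness proof uses disconnected cuts, which were studied for graphs in [12].

## 2. Preliminaries

Universes $S$ are finite. Juxtaposition denotes union, elements are identified with singletons, and $\bar A=S-A$. In a CI statement $I(A,B|C)$, the three sets are pairwise disjoint. We abbreviate the saturated statement $I(A,B|\overline{AB})$ to $\langle A,B\rangle$. A *saturation* of $I(A,B|C)$ is a saturated statement $I(A',B'|C)$ with $A\subseteq A'$ and $B\subseteq B'$.

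Figure 1 lists the standard rules. Derivability under $\mathcal S$ implies derivability under $\mathcal G$, which implies derivability under $\mathcal A$ [2]. Weak union and symmetry lead from $\langle A,B\rangle$ to each of its *restrictions* $\langle A',B'\rangle$, where $A'\subseteq A$ and $B'\subseteq B$.

| Rule | Form | Systems |
|---|---|---|
| Triviality | $I(A,\emptyset\vert C)$ | $\mathcal A,\mathcal G,\mathcal S$ |
| Symmetry | $I(A,B\vert C)\to I(B,A\vert C)$ | $\mathcal A,\mathcal G,\mathcal S$ |
| Decomposition | $I(A,BD\vert C)\to I(A,B\vert C)$ | $\mathcal A,\mathcal G$ |
| Contraction | $I(A,B\vert CD)\ \&\ I(A,D\vert C)\to I(A,BD\vert C)$ | $\mathcal A,\mathcal G$ |
| Weak union | $I(A,BD\vert C)\to I(A,B\vert CD)$ | $\mathcal G,\mathcal S$ |
| Weak contraction | $I(A,B\vert CD)\ \&\ I(AB,D\vert C)\to I(A,BD\vert C)$ | $\mathcal S$ |
| Strong union | $I(A,B\vert C)\to I(A,B\vert CD)$ | $\mathcal A$ |
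| Strong contraction | $I(A,B\vert C)\ \&\ I(D,E\vert AC)\ \&\ I(D,E\vert BC)\to I(D,E\vert C)$ | $\mathcal A$ |
| Intersection | $I(A,B\vert CD)\ \&\ I(A,D\vert BC)\to I(A,BD\vert C)$ | |

Figure 1: The standard rules. The graphoid axioms are System $\mathcal G$ with intersection.

In each of these rules, the set $C$ is conditioned upon throughout. We build this feature into the general definition.

**Definition 1.** A *rule* is an expression $c_1\,\&\cdots\&\,c_m\to c_0$, where the $c_i$ are CI statements over a finite set $L$ of *letters*. It is *saturated* if all $c_i$ are saturated over $L$.

A *substitution* $\sigma$ assigns pairwise disjoint, possibly empty, subsets of $S$ to the letters, and fixes a *context* $Z\subseteq S$ disjoint from them. It sends $I(A,B|C)$ to $I(\sigma(A),\sigma(B)|\sigma(C)Z)$, and a rule to an *instance* of that rule. The substitution and the instance are *full* if the assigned sets and the context cover $S$.

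For a set of rules $\mathcal R$, the *system* $\mathcal I=\mathcal G+\mathcal R$ consists of System $\mathcal G$ and all instances of $\mathcal R$. It *derives* a rule if it derives the consequent from the antecedents over the universe $L$. Its *logic* $\Lambda(\mathcal I)$ is the set of saturated rules that it derives.

Substitutions compose, so a system that derives a rule also derives its instances.

**Example 1.** Consider a class of distributions closed under marginalization, conditioning, and grouping of variables, with empty groups allowed. An implication valid in the class remains valid under substitution. Hence the valid implications between saturated statements form a logic.

**Definition 2.** The statement $I(A,B|C)$ *splits* a set $U\subseteq S$ if $U$ meets both $A$ and $B$, but not $C$. For a set $\mathcal C$ of saturated statements, a nonempty set is *$\mathcal C$-connected*, or just *connected*, if no member of $\mathcal C$ splits it. For a family $\mathcal F$ of subsets of $S$, we let $M(\mathcal F)$ be the set of CI statements that split no member of $\mathcal F$.

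Singletons are connected, and so is the union of two intersecting connected sets. A saturation of $c$ splits every set that $c$ splits.

By [6], $\mathcal C\vdash_{\mathcal A}c$ holds exactly when each set split by $c$ is split by a member of $\mathcal C$. (The result is phrased there in terms of complements.) In particular, $M(\mathcal F)$ is closed under Systems $\mathcal A$, $\mathcal G$, and $\mathcal S$. Together with Proposition 2 and Theorem 1 of [2], this characterization gives the following.

**Proposition 1.** [2, 6] *For a set $\mathcal C$ of saturated statements and any CI statement $c$, the following are equivalent: (1) $\mathcal C\vdash_{\mathcal G}c$; (2) $\mathcal C\vdash_{\mathcal A}c$; (3) $\mathcal C\vdash_{\mathcal S}c'$ for some saturation $c'$ of $c$; (4) $c$ splits no connected set.*

**Example 2.** Toss an independent fair coin for each $U\in\mathcal F$, and let each variable record the coins of the sets containing it. The CI statements true in this distribution are exactly those in $M(\mathcal F)$. The same holds for the embedded multivalued dependencies of its support, and for the disjunctive association rules of the baskets $\bar U$, $U\in\mathcal F$.

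## 3. Main results

We first determine which systems keep the normal form of [2].

**Definition 3.** A system is *normal* if every statement derivable from a set of saturated statements has a saturation derivable from that set.

Normality can be tested on one instance of each rule. For a rule $c_1\,\&\cdots\&\,c_m\to c_0$ over $L$, put
$$L^*=(L\cup\{\bot\})\times\{0,1\}^m .$$
Let $c_i^*$ result from $c_i$ by substituting $\{\ell\}\times\{0,1\}^m$ for each letter $\ell$, with empty context. For $i\ge1$, saturate $c_i^*$ to $\hat c_i$ by placing each missing element $(\ell,r)$ on the first side if $r_i=0$, and on the second side otherwise. A *lift* of the rule is a rule $\hat c_1\,\&\cdots\&\,\hat c_m\to\hat c_0$, where $\hat c_0$ is any saturation of $c_0^*$.

We say that a distribution *obeys* $\mathcal R$ if its true CI statements are closed under all instances of $\mathcal R$.

**Proposition 2.** *The system $\mathcal G+\mathcal R$ is normal if and only if it derives a lift of each rule in $\mathcal R$. For finite $\mathcal R$, this is decidable. If $\hat{\mathcal R}$ consists of one such lift for each rule, then, for saturated $\mathcal C$ and arbitrary $c$, the following are equivalent:*

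1. *$\mathcal C\vdash_{\mathcal G+\mathcal R}c$;*
2. *$\mathcal C\vdash_{\mathcal A+\mathcal R}c$;*
3. *a saturation of $c$ is derivable from $\mathcal C$ by System $\mathcal S$ and full instances of $\hat{\mathcal R}$;*
4. *every discrete distribution that obeys $\mathcal R$ and satisfies $\mathcal C$ satisfies $c$.*

*In (4), distributions may be replaced by relations or by sets of baskets.*

PROOF. From $\hat c_1,\dots,\hat c_m$, we derive $c_1^*,\dots,c_m^*$ by decomposition and symmetry, and then $c_0^*$. A normal system therefore derives a lift.

Conversely, assume that the lifts $\hat{\mathcal R}$ are derivable. We show that (1) implies (3) by induction on the derivation. Proposition 1 handles the rules of $\mathcal G$. Consider an instance $\sigma$ of a rule in $\mathcal R$, with context $Z$, and let $d_i$ be the saturation already obtained for $\sigma(c_i)$. Assign to each $s\notin Z$ a pair $(\ell,r)$. Here $\ell$ is the letter whose set contains $s$, or $\bot$ if there is none, and $r_i=0$ exactly when $s$ is on the first side of $d_i$. This defines a full substitution with context $Z$. It sends $\hat c_i$ to $d_i$ for $i\geq1$, and $\hat c_0$ to a saturation of $\sigma(c_0)$, as required.

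The derivation in (3) can be carried out in $\mathcal G+\mathcal R$. Hence the system is normal and (3) implies (1). For finite $\mathcal R$, the test asks finitely many derivability questions over finite universes, so it is decidable.

Now let $\mathcal D$ be the set of saturated statements derivable from $\mathcal C$, and $\mathcal F$ the family of $\mathcal D$-connected sets. By normality and Proposition 1, the set of all statements derivable from $\mathcal C$ is $M(\mathcal F)$. It is closed under $\mathcal A+\mathcal R$, so (2) implies (1). By Example 2, it is the set of statements true in one distribution, one relation, and one set of baskets, each obeying $\mathcal R$. So (4) implies (1). Clearly, (1) implies (2) and (4). ∎

**Proposition 3.** *If $\mathcal R$ is finite and $\mathcal G+\mathcal R$ is normal, then derivability of arbitrary statements from saturated ones under $\mathcal G+\mathcal R$ is in PSPACE.*

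PROOF. Given $\mathcal C$, call a set *cut* if a derivable statement splits it. By the last paragraph of the previous proof, $c$ is derivable exactly when every set that it splits is cut. We claim that $U$ is cut if and only if it is split either

- by a member of $\mathcal C$, or
- by the consequent of a full instance of $\hat{\mathcal R}$, with context $\bar U$, whose antecedents split only proper subsets of $U$ that are cut.

In the second case, the antecedents are derivable, so the condition is sufficient.

Conversely, let $U$ be cut. In a derivation as in Proposition 2(3), take the first statement that splits $U$. It does not result from a rule of $\mathcal S$, since $M(\{U\})$ is closed under $\mathcal S$. Unless it is in $\mathcal C$, it results from a full instance of $\hat{\mathcal R}$ whose antecedents do not split $U$. Intersect the substituted sets with $U$ and take $\bar U$ as context. Each statement of the new instance splits exactly those subsets of $U$ that its original splits. This proves the claim.

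The claim gives a recursive test of depth at most $|S|$. Each level enumerates substitutions and subsets in polynomial space. ∎

Both main theorems concern the following rules.

**Definition 4.** For $k\ge1$, let $Y=\{A_1,B_1,\dots,A_k,B_k\}$. The rule $\kappa_k$ has the letters in $Y$ and one more letter $X$. Its antecedents are
$$\langle A_i,B_i\rangle\quad(1\le i\le k)\qquad\text{and}\qquad\langle X,Y-\ell\rangle\quad(\ell\in Y),$$
and its consequent is $\langle X,Y\rangle$. For a set $K$ of positive integers, let $\mathcal G_K=\mathcal G+\{\kappa_k\mid k\in K\}$.

**Example 3.** The rule $\kappa_1$ says that three sets, any two of which are independent given the third, are mutually independent. With the letters renamed and the context omitted, $\kappa_2$ is
$$\begin{aligned}&I(A,B|DEX)\ \&\ I(D,E|ABX)\ \&\ I(X,BDE|A)\ \&\ I(X,ADE|B)\\&\quad\&\ I(X,ABE|D)\ \&\ I(X,ABD|E)\ \to\ I(X,ABDE|\emptyset).\end{aligned}$$

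When discussing an instance, we let the letters stand for the sets substituted for them, and $Y$ for the union of the $A_i$ and $B_i$.

**Lemma 1.** *Let $\mathcal C$ consist of one saturation of each antecedent of an instance of $\kappa_k$. Then a saturation of the consequent is derivable from $\mathcal C$ by System $\mathcal S$ and one full instance of $\kappa_k$.*

PROOF. Let $Z$ be the context and $H=S-XYZ$. Let $X'$ be the union of the connected subsets of $XH$ that meet $X$, so $X\subseteq X'$. The saturation of the first antecedent has the form $\langle A_1H_1,B_1H_2\rangle$, with $H=H_1H_2$. Replace $X$ by $X'$, $A_1$ by $A_1(H_1-X')$, and $B_1$ by $B_1(H_2-X')$. We obtain a full instance, whose sets we mark with primes. Its consequent saturates $I(X,Y|Z)$. By Proposition 1, it suffices to show that its antecedents split no connected set.

Each $\langle A_i',B_i'\rangle$ is a restriction of a member of $\mathcal C$. Suppose that $\langle X',Y'-\ell'\rangle$ splits a connected set $W$. Since $W$ meets $X'$, some connected $W_0\subseteq X'$ meets both $W$ and $X$. The set $WW_0$ is connected and meets $X$. It is not contained in $X'$, and hence not in $XH$. As it avoids $\ell$ and $Z$, it meets $Y-\ell$. So it is split by $I(X,Y-\ell|\ell Z)$, and therefore by a member of $\mathcal C$, a contradiction. ∎

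Thus each $\mathcal G_K$ is normal, and full instances of the rules $\kappa_k$ themselves suffice in Proposition 2(3).

To prove non-derivability, we use families $\mathcal F$ of a special form. The two-element members of $\mathcal F$ are its *edges*. A set is *separable* if it equals $PQ$ for disjoint nonempty sets with $\langle P,Q\rangle\in M(\mathcal F)$. In particular, no edge then joins $P$ to $Q$.

**Lemma 2.** *Suppose that, for each $k\in K$, every member of $\mathcal F$ with more than $2k$ elements can be written as $Vx$, with $x\notin V$, where the edges inside $V$ form a connected graph on $V$, and $V$ has no partition into $k$ separable sets. If $\mathcal C\subseteq M(\mathcal F)$ is a set of saturated statements, then everything derivable from $\mathcal C$ under $\mathcal G_K$ lies in $M(\mathcal F)$.*

PROOF. It suffices to consider a full instance of $\kappa_k$, $k\in K$, with antecedents in $M(\mathcal F)$. Suppose that its consequent splits $U\in\mathcal F$. If $U$ missed one of the sets $\ell$ making up $Y$, then $\langle X,Y-\ell\rangle$ would split $U$. So $U$ meets all $2k+1$ substituted sets. In particular, the consequent splits no edge.

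Write $U=Vx$ as in the hypothesis. Then $V$ lies inside $X$ or inside $Y$. Since $|U\cap Y|\ge2$, we have $V\subseteq Y$ and $x\in X$. The sets $V\cap A_iB_i$ now partition $V$ into $k$ separable sets, a contradiction. ∎

**Theorem 1.** *For every set $K$ of positive integers, $\mathcal G_K$ is sound and complete for deriving arbitrary CI statements from saturated ones, over the discrete distributions that obey its rules. Its logic is properly contained in the graphoid logic. Moreover,*
$$\Lambda(\mathcal G_K)\subseteq\Lambda(\mathcal G_{K'})\iff K\subseteq K'.$$
*Hence exactly $2^{\aleph_0}$ logics lie between the semigraphoid and the graphoid logic.*

PROOF. The first claim follows from Lemma 1 and Proposition 2.

The graphoid axioms derive $\kappa_k$: restrict $\langle X,Y-B_1\rangle$ to $\langle X,A_1\rangle$, and apply intersection with $\langle X,Y-A_1\rangle$. On the other hand, Lemma 2 applies to $\mathcal F=\{ab,abx\}$ for every $K$. The set $M(\mathcal F)$ contains $\langle x,a\rangle$ and $\langle x,b\rangle$, but not $\langle x,ab\rangle$. So $\mathcal G_K$ does not derive intersection.

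It remains to show that $\mathcal G_K$ does not derive $\kappa_k$ if $k\notin K$. Over the letter set $L$ of $\kappa_k$, let $\mathcal F$ consist of $L$ and all pairs in $Y$ other than the $k$ pairs $A_iB_i$. Then $M(\mathcal F)$ contains the antecedents of $\kappa_k$, but not its consequent. If $k=1$, then $|L|=3$, and the hypothesis of Lemma 2 is vacuous. If $k\ge2$, the edges connect $Y$, and the only separable subsets of $Y$ are the pairs $A_iB_i$. A partition of $Y$ into separable sets therefore has exactly $k$ parts, and Lemma 2 applies again.

Finally, there are only countably many rules up to renaming, and thus at most $2^{\aleph_0}$ logics. ∎

In particular, $\Lambda(\mathcal G_K)$ is undecidable whenever $K$ is. For finite $K$, we determine the complexity exactly.

**Theorem 2.** *Let $K$ be finite. Derivability of arbitrary statements from saturated ones under $\mathcal G_K$ is decidable in polynomial time if $K\subseteq\{1\}$. Otherwise it is PSPACE-complete, even for saturated consequents.*

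PROOF. We begin with the tractable cases. Let $\mathcal C$ and $c=I(A,B|C)$ be given.

*The case $K=\emptyset$.* This is the usual dependency basis algorithm [13]. Start from the block $\bar C$, and divide any block that a member of $\mathcal C$ splits. Connected subsets of $\bar C$ are never divided, and the final blocks are connected. By Proposition 1, $c$ is derivable exactly when it splits no final block.

*The case $K=\{1\}$.* Start from the singletons of $\bar C$, and merge two blocks whenever their union is connected. We claim again that $c$ is derivable exactly when it splits no final block.

Let $\mathcal F$ consist of all blocks that occur, so $\mathcal C\subseteq M(\mathcal F)$. Suppose that the consequent of a full instance of $\kappa_1$ splits a member of $\mathcal F$. Take a minimal member inside $XA_1B_1$ that meets at least two of these three sets. It was merged from two members, each inside one set. So it meets exactly two, and an antecedent splits it. Hence $M(\mathcal F)$ is closed under full instances of $\kappa_1$, and contains every derivable statement.

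Conversely, let $\mathcal D$ be the set of derivable saturated statements. By Proposition 1, it suffices to show that each $\mathcal D$-connected $U\subseteq\bar C$ lies in one final block. Take a minimal counterexample; it is also $\mathcal C$-connected. If it meets exactly two blocks, their union is connected, which is impossible. Otherwise, partition $U$ into three nonempty sets without separating elements of the same block. Consider the corresponding instance of $\kappa_1$ with context $\bar U$. By minimality, its antecedents split no $\mathcal D$-connected set, so they are derivable. Its consequent is then in $\mathcal D$ and splits $U$, a contradiction.

*The case $k=\max K\ge2$.* Membership in PSPACE is Proposition 3. For hardness, we reduce from the evaluation of quantified Boolean formulas $\mathsf Q_1y_1\cdots\mathsf Q_ny_n\,\Phi$, with $\Phi$ in conjunctive normal form [14]. The universe consists of

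- an element $b$, and *literals* $v_j^0,v_j^1$ for $1\le j\le n$, where $v_j^e$ stands for $y_j=e$;
- *markers* $x_1,\dots,x_{n+1}$;
- for each $j\le n$, a set $T_j$ of *guards*, consisting of $z_j,z_j^0,z_j^1$ and $k-2$ disjoint *extra pairs*.

Let $D_{n+1}$ consist of $b$ and the literals, and let $D_j=T_j\,x_{j+1}D_{j+1}$ for $j\le n$. Thus $S=x_1D_1$.

Each level $j$ has *requirements*, which are subsets of $D_j$. Those of level $n+1$ are the clauses of $\Phi$. Those of a level $j\le n$ are

- the singletons $b$, $x_{j+1}$, and $z_j$, and the singleton of each member of an extra pair in $T_j$;
- the two singletons $z_j^0$ and $z_j^1$ if $\mathsf Q_j=\forall$, and the pair $z_j^0z_j^1$ if $\mathsf Q_j=\exists$.

The set $\mathcal C$, which is computable in polynomial time, consists of

(a) $\langle z_j^e,\ z_jz_j^{1-e}v_j^{1-e}\rangle$ for $j\le n$ and $e\in\{0,1\}$, and $\langle p,p'\rangle$ for each extra pair $pp'$;

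(b) $\langle x_j,D_j-R\rangle$ for each $j\le n+1$ and each requirement $R$ of level $j$.

We show that $\langle x_1,D_1\rangle$ is derivable exactly when the formula is false. For an assignment $\alpha$ to $y_1,\dots,y_{j-1}$, let $D_\alpha$ be $D_j$ without the literals that $\alpha$ falsifies. Call $\alpha$ *true* or *false* according to the value of the remaining quantified formula.

*False formulas.* We derive $\langle x_j,D_\alpha\rangle$ for each false $\alpha$, by downward induction on $j$. If $j=n+1$, then $D_\alpha$ misses a clause, and the statement is a restriction of one in (b).

Let $j\le n$, and suppose that the extension $\alpha e$ is false. Consider the full instance of $\kappa_k$ with
$$X=x_j,\quad A_1=x_{j+1},\quad B_1=D_{\alpha e},\quad A_2=z_j^e,\quad B_2=z_jz_j^{1-e}v_j^{1-e},$$
and with the extra pairs of $T_j$ as the remaining pairs $A_i,B_i$. Here $Y=D_\alpha$. The antecedent $\langle A_1,B_1\rangle$ is derivable by induction, and the other $\langle A_i,B_i\rangle$ are in (a). Each set $\ell\ne A_2$ making up $Y$ contains a requirement, so $\langle X,Y-\ell\rangle$ follows from (b). Only one antecedent remains:
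$$\langle x_j,D_\alpha-z_j^e\rangle. \tag{1}$$

If $\mathsf Q_j=\forall$, choose $e$ with $\alpha e$ false. Then (1) also follows from (b).

If $\mathsf Q_j=\exists$, both extensions are false. First use the instance for $e=1$, with $z_j^0$ moved from $B_2$ to the context. Its antecedents are restrictions of those above, and (1) becomes $\langle x_j,D_\alpha-z_j^0z_j^1\rangle$, which follows from (b). Its consequent is (1) for $e=0$. The instance for $e=0$ then gives $\langle x_j,D_\alpha\rangle$.

*True formulas.* Define a graph on $S$ as follows. The set $D_{n+1}$ is a clique. Each guard in $T_j$ is adjacent to all other elements of $D_j$, with three exceptions:

- $z_j,z_j^0,z_j^1$ are pairwise nonadjacent;
- $z_j^e$ is not adjacent to $v_j^{1-e}$;
- the two members of an extra pair are nonadjacent.

There are no other edges. Thus $x_j$ has no neighbor in $D_j$, and $b$ is adjacent to all literals and guards.

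For each true $\alpha$ of length $j-1$, we define a set $V_\alpha$. If $j=n+1$ or $\mathsf Q_j=\forall$, put $V_\alpha=D_\alpha$. If $\mathsf Q_j=\exists$, choose $e$ with $\alpha e$ true and put $V_\alpha=D_\alpha-z_j^{1-e}$. Then $V_\alpha$ meets every requirement of level $j$. Moreover, for $j\le n$,
$$z_j^e\in V_\alpha\ \Longrightarrow\ \alpha e\text{ is true}. \tag{2}$$
Let $\mathcal F$ consist of the edges of the graph and the sets $V_\alpha x_j$.

We check that $\mathcal C\subseteq M(\mathcal F)$. A statement in (a) splits no set containing a marker, and it splits no edge. A member of $\mathcal F$ split by a statement in (b) would contain $x_j$ and lie in $x_jD_j$. It would therefore be some $V_\alpha x_j$ with the same $j$, but these sets meet $R$.

Next, we verify the hypothesis of Lemma 2. If $j=n+1$, then $V_\alpha$ is a clique and has no separable subset. Let $j\le n$. The edges connect $V_\alpha$, because $z_j$ is adjacent to all its other elements except the $z_j^e$, and those are adjacent to $b$.

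Suppose that $V_\alpha$ is partitioned into at most $k$ separable sets. A member of an extra pair in $T_j$ has only its partner as a non-neighbor in $D_j$. So each of these $k-2$ pairs is a part. In the part containing $z_j$, the side opposite to $z_j$ lies in $z_j^0z_j^1$, and contains some $z_j^e$. This part therefore lies in $z_jz_j^0z_j^1v_j^{1-e}$, and $\alpha e$ is true by (2).

These $k-1$ parts miss $x_{j+1}D_{\alpha e}$. Hence there is exactly one further part $W$, and it contains the member $V_{\alpha e}x_{j+1}$ of $\mathcal F$. That member contains $b$ and all markers in $W$. Every other element of $W$ is adjacent to $b$. So $W$ is not separable, a contradiction.

By Lemma 2, every derivable statement lies in $M(\mathcal F)$. If the empty assignment $\varepsilon$ is true, then $\langle x_1,D_1\rangle$ splits $V_\varepsilon x_1\in\mathcal F$, and is therefore not derivable. ∎

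## 4. Applications

The systems $\mathcal G_K$ were defined syntactically. We now show that intermediate logics also arise from a familiar semantics, and we use them to describe the top of the order of all logics.

Let $\mathfrak N_d$ be the class of Gaussian distributions whose joint covariance matrix has corank at most $d$. Each variable may be a real vector of any finite dimension, including zero. For instance, an otherwise nondegenerate Gaussian vector with a fixed coordinate sum is in $\mathfrak N_1$. Marginalization, conditioning, and grouping do not increase the corank, so Example 1 applies.

For a partition of a letter set into nonempty sets $P$ and $Q$, let $\iota(P,Q)$ be the rule with antecedents $\langle P-\ell,Q-\ell\rangle$, for $\ell\in PQ$, and consequent $\langle P,Q\rangle$. System $\mathcal N_d$ extends $\mathcal G$ by finitely many rules of two kinds:

(i) $\iota(P,Q)$, where $|PQ|=d+3$;

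(ii) $\iota(P,Q)$ with one more antecedent $\langle P_1,P_2\rangle$, where $|PQ|=d+2$ and $P_1,P_2$ partition $P$ into nonempty sets.

For $d=0$, (i) is intersection and (ii) is void, so $\mathcal N_0$ amounts to the graphoid axioms.

Given saturated $\mathcal C$, a *$d$-witness* for $\langle A,B\rangle$ is a connected set $U$, split by $\langle A,B\rangle$, such that either $|U|\le d+1$, or $|U|=d+2$ and both $U\cap A$ and $U\cap B$ are connected.

**Theorem 3.** *For $d\geq0$, a set $\mathcal C$ of saturated statements, and a saturated statement $c=\langle A,B\rangle$, the following are equivalent:*

1. *$\mathcal C\vdash_{\mathcal N_d}c$;*
2. *every distribution in $\mathfrak N_d$ that satisfies $\mathcal C$ satisfies $c$;*
3. *$c$ has no $d$-witness.*

*The equivalence also holds if (2) is restricted to scalar variables. For fixed $d$, the conditions are decidable in polynomial time.*

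PROOF. *(2) implies (3).* Let $U$ be a $d$-witness. Make the variables outside $U$ standard normal and independent of everything else. If $|U|\le d+1$, make all variables in $U$ equal to one standard normal variable. Otherwise, take a nonsingular, correlated Gaussian pair $(\xi,\eta)$. Make the variables in $U\cap A$ equal to $\xi$, and those in $U\cap B$ equal to $\eta$. In both cases, the corank is at most $d$ and $c$ fails. A saturated statement can fail only by splitting $U$ or, in the second case, $U\cap A$ or $U\cap B$. So $\mathcal C$ holds.

*(3) implies (2).* Take a centered distribution in $\mathfrak N_d$ that satisfies $\mathcal C$ but not $c$. Its support $E$ is the kernel of a matrix with $d$ rows. On $E$, its density is proportional to $\exp(-\beta(v,v)/2)$ for an inner product $\beta$. Let $E_U$ consist of the vectors in $E$ that vanish on all variables outside $U$. Given those variables, the distribution is a translate of the Gaussian on $E_U$ defined by $\beta$. Hence
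$$\langle P,Q\rangle\text{ holds}\iff E_{PQ}=E_P+E_Q\ \text{ and }\ \beta(E_P,E_Q)=0. \tag{3}$$

A *circuit* is a nonzero vector of $E$ with a minimal set of nonzero coordinates. Its *carrier* is the set of variables on which it is nonzero. Each $E_U$ is spanned by circuits. If a circuit has $t$ nonzero coordinates, the corresponding columns have rank $t-1$, so $t\le d+1$. Carriers are connected: if a member of $\mathcal C$ split one, Equation (3) would give a nonzero vector of $E$ with a smaller set of nonzero coordinates.

If $c$ splits a carrier, that carrier is a $d$-witness. Otherwise $E_{AB}=E_A+E_B$, so the columns of $A$ and those of $B$ span subspaces that meet only in zero. As $c$ fails, there are circuits $v\in E_A$ and $w\in E_B$ with $\beta(v,w)\neq0$. If they have $t$ and $t'$ nonzero coordinates, then $(t-1)+(t'-1)\le d$. The union $U$ of their carriers thus has at most $d+2$ elements. A member of $\mathcal C$ that split $U$ would place the two carriers on opposite sides, contradicting Equation (3). So $U$ is connected, and is a $d$-witness.

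*(1) implies (2).* Consider a rule (i) or (ii) over its letter set. The only connected set that its consequent can split is $PQ$, which is not a $d$-witness. The rule is therefore valid in $\mathfrak N_d$ by the previous step. Its instances are valid by Example 1.

*(3) implies (1).* We use induction on $|AB|$, and may assume that $A$ and $B$ are nonempty. A $d$-witness for a restriction of $c$ is one for $c$, so all proper restrictions are derivable. If $|AB|\ge d+3$, partition $A$ and $B$ into $d+3$ nonempty sets altogether, and apply (i).

Let $|AB|\le d+2$. If $AB$ is not connected, each set split by $c$ is split by a member of $\mathcal C$ or by a proper restriction of $c$, and Proposition 1 applies. If $AB$ is connected, then, as it is not a $d$-witness, $|AB|=d+2$ and one side, say $A$, is not connected. Restricting a member of $\mathcal C$ that splits $A$ gives the additional antecedent of (ii).

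The counterexamples in the first step are scalar. Condition 3 can be checked by inspecting the sets of size at most $d+2$. ∎

For a rule (i) of $\mathcal N_d$, the set $PQ$ is a $(d+1)$-witness. Together with Proposition 1, this gives
$$\Lambda(\mathcal N_0)\supsetneq\Lambda(\mathcal N_1)\supsetneq\Lambda(\mathcal N_2)\supsetneq\cdots,\qquad\bigcap_d\Lambda(\mathcal N_d)=\Lambda(\mathcal G).$$

**Example 4.** For $d\ge1$, the normal form of [2] fails both for $\mathcal N_d$ and for implication in $\mathfrak N_d$. Let $S=PQx$, with $|P|=2$ and $|Q|=d+1$, and let
$$\mathcal C=\{\langle P-\ell,Qx\rangle\mid\ell\in P\}\cup\{\langle Px,Q-\ell\rangle\mid\ell\in Q\}.$$
Removing $x$ by decomposition and applying (i) yields $I(P,Q|\emptyset)$. The sets $P$, $Px$, $Q$, and $Qx$ are connected. Hence $Px$ is a $d$-witness for $\langle P,Qx\rangle$, and $Qx$ is one for $\langle Px,Q\rangle$. Neither saturation of $I(P,Q|\emptyset)$ is implied.

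For $k\ge2$, let $\gamma_k$ be the following rule over a set $L$ of $k$ letters. Its antecedents are all saturated statements with a nonempty conditioning set. Its consequent is $\langle p,L-p\rangle$, for one letter $p$.

**Theorem 4.** *Let $\mathcal I=\mathcal G+\mathcal R$ be any system, normal or not.*

1. *Unless $\mathcal I$ derives every CI statement, $\Lambda(\mathcal I)\subseteq\Lambda(\mathcal N_0)$.*
2. *$\mathcal I$ fails to derive intersection if and only if $\Lambda(\mathcal I)\subseteq\Lambda(\mathcal N_1)$.*
3. *$\mathcal I$ derives the same statements from saturated ones as $\mathcal G$ if and only if it derives no $\gamma_k$. No logic is minimal among those properly containing $\Lambda(\mathcal G)$.*

PROOF. Suppose that $\mathcal C$ is saturated, that $\mathcal C\vdash_{\mathcal I}c$, and that $c$ splits a connected set $U$. Substituting $\emptyset$ for the variables outside $U$ gives $\mathcal C'\vdash_{\mathcal I}c'$ over $U$. The connected subsets of $U$ are unchanged.

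Each member of $\mathcal C'$ has an empty side or a nonempty conditioning set. So the antecedents of $\gamma_{|U|}$ yield $c'$, and hence $I(p,q|\emptyset)$ for some $p,q\in U$. Contraction with the antecedent $I(p,U-pq|q)$ gives $\langle p,U-p\rangle$. Thus $\mathcal I$ derives $\gamma_{|U|}$.

*Claim 1.* If $\Lambda(\mathcal I)\not\subseteq\Lambda(\mathcal N_0)$, Theorem 3 lets us take $|U|=2$. The antecedents of $\gamma_2$ are trivial, and every CI statement is an instance of its consequent.

*Claim 2.* If $\Lambda(\mathcal I)\not\subseteq\Lambda(\mathcal N_1)$, we can take $U$ to be a 1-witness. The case $|U|=2$ was just treated. Otherwise, up to symmetry, $U=abx$ and $c'=\langle x,ab\rangle$, with $ab$ connected. The members of $\mathcal C'$ split neither $ab$ nor $abx$. By Proposition 1, they follow from $\langle x,a\rangle$ and $\langle x,b\rangle$. So $\mathcal I$ derives intersection. Conversely, intersection is not in $\Lambda(\mathcal N_1)$, as noted after Theorem 3.

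*Claim 3.* The equivalence follows from the opening argument and Proposition 1, which also shows that $\mathcal G$ derives no $\gamma_k$. Substituting two letters for one letter other than $p$ shows that $\gamma_k$ yields $\gamma_{k+1}$.

The converse fails, because $M(\{U\})$, with $|U|=k$, violates $\gamma_k$ but is closed under $\mathcal G+\gamma_{k+1}$. Indeed, suppose that the consequent of an instance of $\gamma_{k+1}$ splits $U$. One of the $k+1$ substituted sets misses $U$, and moving it to the conditioning set gives an antecedent that splits $U$. So the logics of $\mathcal G+\gamma_k$ form a strictly decreasing chain above $\Lambda(\mathcal G)$, and every logic properly containing $\Lambda(\mathcal G)$ contains one of them. ∎

## 5. Conclusions and future work

The semigraphoid and graphoid theories of saturated statements are the least and the greatest of continuum many nontrivial logics. Their tractability does not extend to the logics between them, even when the normal form of [2] and completeness for a class of distributions both hold. The normal form itself fails for Gaussian distributions as soon as one linear constraint is allowed.

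Three questions remain. Theorem 3 covers saturated consequents only, and we do not know whether arbitrary consequents admit a finite axiomatization over $\mathfrak N_d$ for $d\ge1$. We also do not know whether the PSPACE bound of Proposition 3 holds without normality. Finally, it would be interesting to extend Theorem 2 to a classification of all finite normal systems with a polynomial-time derivability problem.

## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[2] M. Gyssens, M. Niepert, D. Van Gucht, On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements, *Inf. Process. Lett.* 114 (2014) 628–633.

[3] D. Geiger, J. Pearl, Logical and algorithmic properties of conditional independence and graphical models, *Ann. Statist.* 21 (1993) 2001–2021.

[4] F. M. Malvestuto, A unique formal system for binary decompositions of database relations, probability distributions, and graphs, *Inform. Sci.* 59 (1992) 21–52.

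[5] T. Boege, On the Intersection and Composition properties of conditional independence, arXiv:2504.11978, 2025.

[6] M. Niepert, M. Gyssens, B. Sayrafi, D. Van Gucht, On the conditional independence implication problem: a lattice-theoretic approach, *Artif. Intell.* 202 (2013) 29–51.

[7] A. Bucciarelli, Degrees of parallelism in the continuous type hierarchy, *Theor. Comput. Sci.* 177 (1997) 59–71.

[8] R. Pucella, P. Panangaden, On the expressive power of first-order boolean functions in PCF, *Theor. Comput. Sci.* 266 (2001) 543–567.

[9] A. Bucciarelli, B. Leperchey, Hypergraphs and degrees of parallelism: a completeness result, in: *Proc. of FoSSaCS*, 2004.

[10] V. A. Jankov, The construction of a sequence of strongly independent superintuitionistic propositional calculi, *Soviet Math. Dokl.* 9 (1968) 806–807.

[11] S. Huczynska, N. Ruškuc, On well quasi-order of graph classes under homomorphic image orderings, *European J. Combin.* 63 (2017) 164–175.

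[12] B. Martin, D. Paulusma, The computational complexity of disconnected cut and $2K_2$-partition, *J. Combin. Theory Ser. B* 111 (2015) 17–37.

[13] C. Beeri, On the membership problem for functional and multivalued dependencies in relational databases, *ACM T. Database Syst.* 5 (1980) 241–259.

[14] L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, in: *Proc. of the 5th ACM Symposium on Theory of Computing*, 1973, pp. 1–9.
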